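# The Number of Sample Means in Scale-Invariant Divergences for Matrix-Valued Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hölder scores compare two scalar densities through one sample mean, and their divergences transform consistently under changes of units. They exist for every real exponent γ. For γ > 0 they are robust, in the sense that they ignore data outside the support of the model. We determine how much of this survives for $m\times m$ Hermitian matrix-valued densities, such as multichannel power spectra, when $m\ge2$ and invariance is required under all invertible complex mixings of the channels. Under smoothness and nondegeneracy assumptions, one sample mean and one model integral give, up to equivalence, only determinantal Hölder scores with γ < 0. A smooth robust invariant score with pointwise weights has an exponent γ > 0, and the least number of sample means for that exponent is exactly $\binom{m+n-1}{n}^2$, where $n=\lceil1+\gamma\rceil$. If the weights may depend on the whole model, the least number for a robust invariant score is exactly $m^2$, with no smoothness assumption. More generally, for a reductive group of mixings whose unitary part is irreducible, and for scores with regular entropy, it is the dimension of the group's symmetric space.

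**Keywords:** divergence; scale invariance; composite score; multichannel spectrum; robustness; lower bound

## 1. Introduction

A divergence used for estimation should be computable from averages of the data, and the resulting estimate should not depend on the system of measurement. Kanamori [1], extending work with Fujisawa [2], showed that within a class of composite scores these requirements lead to the Hölder scores. For a data density $f$ and a model $g$, the Hölder score with exponent $\gamma\ne0$ uses $f$ only through $\int fg^\gamma$. Every real exponent occurs. The value $\gamma=-1$ gives the Itakura–Saito distance between power spectra. Positive values discount the region where the model is small, which is the basis of robust estimation [3,4].

The spectrum of a signal with $m$ channels is matrix-valued. A change of measurement replaces $f$ by $AfA^*$, where $A$ rescales or mixes the channels. We ask how far the results of [1] extend to this setting.

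Later work on Hölder scores, such as [5], concerns scalar densities. For matrix spectra, invariant divergences are constructed in [6,8]. The family in [7] is computed from averages of the data, but it is not invariant in general. Bregman divergences generated by powers of the determinant, and their invariance, are known from [9,10]. The closest characterization is that of Lecha, Bronstein and Jones [11], who show that exact invariance singles out the log-determinant divergence among smooth matrix Bregman divergences. Our characterization allows a scale factor and a nonlinear composite form. We also count the averages that robustness requires, in the spirit of elicitation complexity [12]. We know of no earlier bound of this kind.

For $m\ge2$ and invariance under all invertible complex matrices, the results are as follows.

1. Under smoothness and nondegeneracy assumptions, the form of score used in [1] admits exactly the negative exponents (Theorems 1 and 4). The Kullback–Leibler score and the robust Hölder scores have no counterpart of that form.
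2. Allow several sample means, with weights that are still smooth functions of the value $g(x)$. A smooth robust score with exponent $\gamma>0$ needs
$$\binom{m+n-1}{n}^2,\qquad n=\lceil 1+\gamma\rceil,$$
sample means, and this number suffices (Theorems 2 and 5). For two channels it is 9 when $0<\gamma\le1$, and 16 when $1<\gamma\le2$.
3. Allow the weights to depend on the whole function $g$. Then a robust score needs $m^2$ sample means, and this number suffices for every $\gamma>0$ (Theorems 3 and 6).

The third result extends to other groups. For example, if the channels may only be rescaled, reversed in sign and permuted, the least number is $m$.

Section 2 gives the definitions, and Section 3 constructs the scores. Section 4 contains the characterization and the lower bounds. Section 5 concludes, and technical proofs are collected in the appendix.

We use the following notation. The cone of positive definite Hermitian $m\times m$ matrices is $\mathbb P$. We put $\tau(X)=\operatorname{tr}X/m$ and $\Delta(X)=(\det X)^{1/m}$. The arithmetic–geometric mean inequality reads
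$$\tau(Y^{-1}X)\ge\Delta(X)/\Delta(Y),\qquad X,Y\in\mathbb P,\tag{1}$$
with equality only for proportional $X$ and $Y$. The Lebesgue integral is written $\langle\cdot\rangle$. Throughout, $\beta=1+\gamma$.

## 2. Preliminaries

### 2.1. Divergences and Scores

Let $\mathcal F$ consist of the measurable functions $f:\mathbb R\to\mathbb P\cup\{0\}$ whose support $\{f\ne0\}$ is bounded and whose nonzero values lie in a compact subset of $\mathbb P$. Functions that agree almost everywhere are identified.

A *score* is a real-valued functional $S(f,g)$. Its *entropy* is $H(f)=S(f,f)$, and its *divergence* is $D(f,g)=S(f,g)-H(f)$. The score is *strictly proper* if $D(f,g)>0$ whenever $f\ne g$.

Scores are considered on all of $\mathcal F\times\mathcal F$, except in Theorems 1 and 4. Those two theorems follow [1] in using only *positive pairs*, in which $f$ and $g$ have the same support $[0,L]$ for some $L>0$.

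### 2.2. Scale-Invariance

For an invertible matrix $A$ and $\sigma>0$, put
$$f_{A,\sigma}(x)=\sigma Af(\sigma x)A^*,\qquad a(A)=|\det A|^{2/m}.$$
Given a matrix group $\Gamma$, we call $S$ *$\Gamma$-invariant* if there is a positive function $\kappa$ with
$$D(f_{A,\sigma},g_{A,\sigma})=\kappa(A,\sigma)D(f,g),\qquad A\in\Gamma,\ \sigma>0.\tag{2}$$
When no group is named, $\Gamma=GL_m(\mathbb C)$. We write $\kappa_\gamma(A,\sigma)=a(A)^\beta\sigma^\gamma$.

A weaker property is *$\Gamma$-equivariance*: the sign of $S(f,g)-S(f,g')$ does not change when all three densities are transformed by $(A,1)$ with $A\in\Gamma$. This says exactly that minimum-score estimation is equivariant in every model.

**Definition 1** (admissible group). *Let $\Gamma$ be a closed subgroup of $GL_m(\mathbb C)$ containing the positive multiples of $I$. Let $K$ be its unitary part, and let $\mathfrak p$ be the Hermitian part of its Lie algebra. We call $\Gamma$ admissible if $\Gamma=K\exp\mathfrak p$ and $K$ acts irreducibly on $\mathbb C^m$. We put $d(\Gamma)=\dim\mathfrak p=\dim\Gamma/K$.*

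**Example 1.** The following groups are admissible. In the first four, $\mathfrak p$ is closed under squaring.

| Change of measurement | $\Gamma$ | $d(\Gamma)$ |
|---|---|---|
| Common unit and unitary mixing | positive multiples of unitary matrices | $1$ |
| Units, signs and order of channels | real monomial matrices | $m$ |
| Real mixing | $GL_m(\mathbb R)$ | $m(m+1)/2$ |
| Complex mixing | $GL_m(\mathbb C)$ | $m^2$ |
| Row and column mixing of a $p\times q$ array | invertible complex $A_1\otimes A_2$ | $p^2+q^2-1$ |

Let $\mathfrak p_0$ be the traceless part of $\mathfrak p$, and put $\mathcal P=\exp\mathfrak p_0$. This closed set consists of the positive definite elements of $\Gamma$ with determinant one. Any two of its points are joined by a curve
$$P_t=Be^{tY}B,\qquad B\in\mathcal P,\ Y\in\mathfrak p_0.\tag{3}$$
For $Y\ne0$ and $X\in\mathbb P$, the function $\operatorname{tr}(P_tX)$ is a positive combination of exponentials that are not all constant. Hence it is strictly convex in $t$.

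### 2.3. Composite Scores and Robustness

An integral $\langle\operatorname{tr}fW\rangle$ is linear in $f$, so a periodogram or an empirical measure can be substituted into it. We call such an integral a *sample mean*.

**Definition 2** (order; robustness). *A score has order $k$ if*
$$S(f,g)=T\big(\langle\operatorname{tr}fW_1^g\rangle,\dots,\langle\operatorname{tr}fW_k^g\rangle,\ g\big),$$
*where $T$ is arbitrary and the locally integrable Hermitian weights $W_j^g$ depend arbitrarily on $g$. A score is robust if $S(f,g)$ depends on $f$ only through its restriction to the support of $g$.*

For $m=k=1$ this is the general form in [2]. The form in [1] has pointwise weights, and it extends as follows.

**Definition 3** (smooth composite score). *A smooth composite score of order $k$, with $l$ model integrals, is*
$$S(f,g)=\psi\big(\langle\operatorname{tr}fU_1(g)\rangle,\dots,\langle\operatorname{tr}fU_k(g)\rangle,\langle V_1(g)\rangle,\dots,\langle V_l(g)\rangle\big).\tag{4}$$
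*Here the Hermitian-valued $U_j$ and the real-valued $V_i$ are $C^1$ on $\mathbb P$ and vanish at $0$. The function $\psi$ is $C^1$ near every point attained with $g\ne0$.*

The condition $U_j(0)=0$ makes (4) robust on $\mathcal F$. It plays no role for positive pairs.

Finally, an entropy is *regular* if, for each bounded interval $E$, the function $X\mapsto H(X1_E)$ is differentiable on $\mathbb P$ and tends to $H(0)$ as $X\to0$.

## 3. Hölder Scores for Matrix-Valued Densities

### 3.1. Negative Exponents

**Definition 4** (determinantal Hölder score). *Let $\gamma<0$, $\gamma\ne-1$ and $s=-\operatorname{sign}\beta$. Suppose that $\phi(1)=-1$ and that $\phi(z)>-z^{s\beta}$ for all positive $z\neq1$. Put*
$$S(f,g)=\phi(z)\langle\Delta(g)^\beta\rangle^s,\qquad z=\frac{\langle\Delta(g)^\beta\tau(g^{-1}f)\rangle}{\langle\Delta(g)^\beta\rangle}.$$
*For $\gamma=-1$, put $S(f,g)=\langle\tau(g^{-1}f)+\log\Delta(g)\rangle$ and $s=1$.*

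The last case is the matrix Itakura–Saito score. Up to monotone transformations, the family also contains the scores of the determinant potentials of [9,10].

**Theorem 1.** *On positive pairs, the determinantal Hölder score is strictly proper and invariant, with $\kappa=\kappa_\gamma^s$.*

*Proof.* Let $\gamma\ne-1$. Apply (1), and then the power mean inequality for $\beta<1$ with weight $\Delta(g)^\beta$. This gives
$$z\ge\frac{\langle\Delta(f)\Delta(g)^\gamma\rangle}{\langle\Delta(g)^\beta\rangle}\ge\left(\frac{\langle\Delta(f)^\beta\rangle}{\langle\Delta(g)^\beta\rangle}\right)^{1/\beta}.$$
Since $s\beta<0$, we obtain
$$S(f,g)\ge-z^{s\beta}\langle\Delta(g)^\beta\rangle^s\ge-\langle\Delta(f)^\beta\rangle^s=H(f).$$
Equality forces $f$ to be a constant multiple of $g$, and $z=1$. Hence $f=g$. For $\gamma=-1$, apply $t-\log t-1\ge0$ to the eigenvalues of $g^{-1}f$. Invariance follows by substitution. □

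For $\gamma>0$, Hölder's inequality and (1) point in opposite directions. The next two constructions get around this by using more sample means.

### 3.2. Positive Exponents with Pointwise Weights

Let $\gamma>0$, $n=\lceil\beta\rceil$ and $N=\binom{m+n-1}{n}$. Let $\pi(X)$ be the restriction of $X^{\otimes n}$ to the $N$-dimensional space of symmetric tensors. For $X\in\mathbb P$ and a positive definite $N\times N$ matrix $M$, define
$$\Phi(X)=\Delta(X)^{\beta-n}\pi(X),\qquad \operatorname{cap}(M)=\min_{P\in\mathbb P,\ \det P=1}\frac1N\operatorname{tr}(\pi(P)M).$$
This is a capacity in the sense of [13,14]. The objective is coercive, because $\operatorname{tr}\pi(P)\ge\lambda_{\max}(P)^n$. It is strictly convex along (3), again as a combination of exponentials. Hence the minimizer is unique, and cap is $C^1$ by Danskin's theorem.

**Definition 5.** *For $g\ne0$, with integrals taken over the support of $g$, put*
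$$R_g=\langle\Phi(g)\rangle,\qquad M=\langle\Phi(g)+\Phi'(g)[f-g]\rangle=\langle\Phi'(g)[f]\rangle-\gamma R_g.$$
*Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 near 0 and vanishes on $[1/4,\infty)$. With $\chi=\chi_0\big(\operatorname{tr}[(R_g^{-1}M-I)^2]\big)$, define*
$$S(f,g)=-\chi\operatorname{cap}(M)+(1-\chi)\operatorname{cap}(R_g),\qquad S(f,0)=0.\tag{5}$$

The matrix $M$ is positive definite on the closure of $\{\chi>0\}$, and the first term is read as zero when $\chi=0$. The cutoff only serves to keep the score finite and smooth. For $m=1$ and $\chi=1$, (5) is a multiple of the density-power score.

**Theorem 2.** *The score (5) is a robust smooth composite score of order $N^2$. It is strictly proper and invariant on $\mathcal F$, with $\kappa=\kappa_\gamma$.*

*Proof.* The Hermitian matrix $\langle\Phi'(g)[f]\rangle$ has $N^2$ real coordinates, so (5) has the form (4). Its entropy is $H(f)=-\operatorname{cap}(R_f)$ for $f\ne0$, and $H(0)=0$.

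Let $v$ be uniform on the unit sphere of $\mathbb C^m$. By Schur's lemma, $\mathbb E(vv^*)^{\otimes n}$ is $1/N$ times the projection onto the symmetric tensors. Therefore
$$J_P(X):=\frac1N\operatorname{tr}(\pi(P)\Phi(X))=\frac{q(X)^n}{\Delta(X)^{n-\beta}},\qquad q(X)=\big(\mathbb E(v^*P^{1/2}XP^{1/2}v)^n\big)^{1/n}.$$
Related norms are studied in [15].

By Minkowski's inequality, $q$ is convex, and it is strictly convex between nonproportional matrices. The function $\Delta$ is concave. Since $n\ge\beta>1$, the function $(x,y)\mapsto x^n/y^{n-\beta}$ is convex, strictly increasing in $x$ and nonincreasing in $y$. Along rays, $J_P(tX)=t^\beta J_P(X)$. Together these facts show that $J_P$ is strictly convex.

For $f\ne g$ and $g\ne0$, it follows that
$$\operatorname{tr}(\pi(P)M)<N\langle J_P(f)\rangle\quad\text{for every }P,$$
where $J_P(0)=0$. Indeed, where both densities are nonzero we use the tangent inequality. Where only $g$ vanishes we use $0<J_P(f)$, and where only $f$ vanishes we use $-\gamma J_P(g)<0$.

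If $\chi>0$, then $f\ne0$, and taking the minimizer for $R_f$ gives $-\operatorname{cap}(M)>H(f)$. Also $\operatorname{cap}(R_g)>0\ge H(f)$. Hence $S(f,g)>H(f)$. The case $g=0$ is immediate.

Finally, write $A$ as a scalar multiple of $A_1\in SL_m(\mathbb C)$. Under $(A,\sigma)$, both $M$ and $R_g$ are transformed by $R\mapsto\kappa_\gamma\pi(A_1)R\pi(A_1)^*$. This preserves $\chi$ and multiplies cap by $\kappa_\gamma$. □

### 3.3. Positive Exponents with Weights Depending on the Whole Model

Fewer means suffice if the model first selects a system of measurement. This selection resembles Lewis's change of density [16].

Let $\Gamma$ be admissible, and let $\Pi$ be the orthogonal projection onto $\mathfrak p$ for the inner product $\tau(XY)$. We use the following quantitative form of the Kempf–Ness criterion; compare [13,17].

**Lemma 1.** *There is a continuous $\zeta:\mathfrak p\to[0,\infty)$, invariant under conjugation by $K$, with $\zeta(0)=0$, $\zeta(I)=1$ and the following property. If $W\in\mathbb P$, $c>0$ and $z=\zeta(\Pi W-cI)>0$, then*
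$$z\le\tau(PW)-c\quad\text{for all }P\in\mathcal P,$$
*and equality implies $P=I$. When $\mathfrak p$ is closed under squaring, one can take $\zeta(M)=\Delta(M)$ for $M\in\mathbb P$, and $\zeta(M)=0$ otherwise.*

The proof is in Appendix A.

Let $\gamma>0$ and $g\ne0$. Let $P_g$ minimize $\langle(2\tau(Pg)-\Delta(g))^\beta\rangle$ over $P\in\mathcal P$. By (1), the integrand is at least $\tau(Pg)^\beta$, so a minimizer exists. It is unique by strict convexity along (3). Put
$$\nu_g=2\tau(P_gg)-\Delta(g),\qquad w=\nu_g^\gamma/\langle\nu_g^\beta\rangle,\qquad B=P_g^{1/2},$$
and set $\nu_0=0$.

**Definition 6.** *Suppose that $\phi(1)=-1$ and that $\phi(z)>-z^\beta$ for all other $z\ge0$. With integrals over the support of $g$, put*
$$W=2\langle wBfB\rangle,\qquad c=\langle w\Delta(g)\tau(g^{-1}f)\rangle,\qquad z=\zeta(\Pi W-cI),$$
*and define*
$$S(f,g)=\phi(z)\langle\nu_g^\beta\rangle,\qquad S(f,0)=0.\tag{6}$$

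For $m=1$, this is the Hölder score of [1].

**Theorem 3.** *For every admissible $\Gamma$ and $\gamma>0$, the score (6) has order $d(\Gamma)$ and regular entropy. It is robust, strictly proper and $\Gamma$-invariant on $\mathcal F$, with $\kappa=\kappa_\gamma$.*

*Proof.* The matrix $\Pi W-cI\in\mathfrak p$ is linear in the restriction of $f$ to the support of $g$. This gives the order and robustness.

For $f=g$, stationarity of $P_g$ along (3) gives $\tau(YW)=0$ for all $Y\in\mathfrak p_0$. Then $\Pi W-cI=\langle w\nu_g\rangle I=I$, and $H(g)=-\langle\nu_g^\beta\rangle$.

If $g=0\neq f$, or if $z=0$, then clearly $S(f,g)>H(f)$. Suppose $z>0$, so that $W\in\mathbb P$ and $c>0$. Apply Lemma 1 with $P=B^{-1}P_fB^{-1}$, then (1), and then Hölder's inequality:
$$z\le\big\langle w\,\big(2\tau(P_ff)-\Delta(g)\tau(g^{-1}f)\big)\big\rangle\le\langle w\nu_f\rangle\le\left(\frac{\langle\nu_f^\beta\rangle}{\langle\nu_g^\beta\rangle}\right)^{1/\beta}.$$
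Hence $S(f,g)\ge-z^\beta\langle\nu_g^\beta\rangle\ge H(f)$.

Suppose equality holds. Then $z=1$, and the three displayed inequalities are equalities. The first gives $P_f=P_g$. The second makes $f(x)$ a multiple of $g(x)$ on the support of $g$. The third gives $\nu_f=\nu_g$ almost everywhere. Together these imply $f=g$.

For invariance, write $A=a(A)^{1/2}A_1$. By uniqueness, the transformed model has minimizer $(A_1^*)^{-1}P_gA_1^{-1}$. Its square root $B'$ satisfies $B'A_1=QB$ for some $Q\in K$. Thus $\Pi W-cI$ is conjugated by $Q$, while $\langle\nu_g^\beta\rangle$ is multiplied by $\kappa_\gamma$.

Finally,
$$H(X1_E)=-|E|\,\Big(2\min_{P\in\mathcal P}\tau(PX)-\Delta(X)\Big)^\beta.$$
This tends to zero with $X$, and it is differentiable because the minimizer is unique. □

**Example 2.** Take $\Gamma=GL_m(\mathbb C)$ and the model $g(x)=q(x)\Sigma$, where $q$ is a fixed scalar spectrum. The data enter (6) only through $\widehat\Sigma=\langle q^\gamma f\rangle/\langle q^\beta\rangle$, so $S(f,g)=S(q\widehat\Sigma,g)$. If $\widehat\Sigma\in\mathbb P$, it is therefore the minimum-score estimate of $\Sigma$. It is equivariant, and it ignores power outside the band of $q$.

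## 4. Characterization and Lower Bounds

We now show that the three constructions cannot be improved within their classes.

For smooth composite scores we use one perturbation throughout. Fix $g\ne0$, and start from the pair $(g,g)$. Append an interval of length $\delta$ outside the support, on which the data equal $X$ and the model equals $Y$. The score changes by $\delta s^g(X,Y)+o(\delta)$, where
$$s^g(X,Y)=\sum_j\psi_j\operatorname{tr}(XU_j(Y))+\sum_i\psi_{k+i}V_i(Y),$$
and the partial derivatives of $\psi$ are evaluated at the pair $(g,g)$. Put $J^g(X)=-s^g(X,X)$. The divergence of the perturbed pair is
$$\delta\,\big(s^g(X,Y)+J^g(X)\big)+o(\delta).\tag{7}$$
For a strictly proper score, this gives
$$J^g(X)\ge-s^g(X,Y),\quad\text{with equality at }X=Y.\tag{8}$$
The right side is affine in $X$. So $J^g$ is convex on $\mathbb P$, with gradient $-\sum_j\psi_jU_j$.

### 4.1. Characterization of Scores with One Sample Mean

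**Theorem 4.** *Let $m\ge2$. Let $S$ be a smooth composite score with $k=l=1$ that is strictly proper and invariant on positive pairs. Assume that $\nabla\psi\ne0$ at the points attained with $f=g$. Then $S$ becomes a determinantal Hölder score with $\gamma<0$ after subtracting a term $\operatorname{tr}(C\langle f\rangle)+cL$, with constant $C$ and $c$, and applying a strictly increasing function.*

The subtracted term does not affect the divergence. The nondegeneracy assumption is the one used in [1]. The proof is in Appendix B.

### 4.2. Lower Bound for Pointwise Weights

We need some representation theory. Index the irreducible holomorphic representations $\pi_\lambda$ of $SL_m(\mathbb C)$ by integers $\lambda_1\ge\dots\ge\lambda_m=0$.

**Lemma 2.** *Let $m\ge2$ and $X_t=t^{-1/m}\operatorname{diag}(t,1,\dots,1)$. Let $\mathcal J$ be a finite-dimensional space of continuous real functions on $\mathbb P$, invariant under $X\mapsto AXA^*$ for $A\in SL_m(\mathbb C)$. Let $\beta>0$, and suppose that some $J\in\mathcal J$ has $J(X_t)\ne o(t^{\beta(1-1/m)})$ as $t\to\infty$. Then*
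$$\dim\mathcal J\ge\binom{m+n-1}{n}^2,\qquad n=\lceil\beta\rceil.$$

The proof is in Appendix C.

**Theorem 5.** *Let $m\ge2$, and let $S$ be a smooth composite score of order $k$, robust as in Definition 3, with any finite number of model integrals. Suppose that it is strictly proper and invariant on $\mathcal F$. Then $\kappa=\kappa_\gamma^r$ for some $\gamma>0$ and $r>0$, and*
$$k\ge\binom{m+n-1}{n}^2,\qquad n=\lceil1+\gamma\rceil.$$

We call $\gamma$ the *exponent* of the score. By Theorem 2, the bound is attained for every $\gamma>0$.

*Proof.* Robustness gives $S(f,0)=H(0)$. Put
$$G(f)=D(f,0)=H(0)-H(f).$$
Then $G(f)>0$ for $f\ne0$, and $G(f_{A,\sigma})=\kappa(A,\sigma)G(f)$. If $f'\ne0$ and $f$ have disjoint supports, then $H(f+f')<S(f+f',f)=H(f)$. Hence
$$G(f+f')>G(f).\tag{9}$$

*Step 1: the exponent.* Let $e=I1_{[0,1]}$. The function $\kappa=G(e_{A,\sigma})/G(e)$ is a continuous positive character, so $\kappa=a(A)^p\sigma^q$ for real $p$ and $q$.

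By (9), $2^{p-q}G(e)=G(I1_{[0,2]})>G(e)$. Thus $r:=p-q>0$.

Against the model $e$, the density $2I1_{[0,1/2]}$ has the same sample means as $e$. Strict propriety gives $2^qG(e)>G(e)$, so $q>0$. We obtain $\kappa=\kappa_\gamma^r$ with $\gamma=q/r>0$.

*Step 2: an invariant space of dimension at most $k$.* Let $\mathcal J$ be the span of the functions $J^g$ on $\mathbb P$. On $\mathcal F$, (8) also holds for $X=0$ and for $Y=0$. The choice $Y=0$ gives $J^g\ge0$. For $0<t<1$, it also follows from (8) that
$$J^g(tX)=-t\,s^g(X,tX)-(1-t)\,s^g(0,tX)\le tJ^g(X).$$
So every member of $\mathcal J$ tends to zero along rays to the origin, and is determined by its gradient. The gradients lie in the span of $U_1,\dots,U_k$. Hence $\dim\mathcal J\le k$.

The number $J^g(X)$ is the rate at which $G$ changes when an interval with value $X$ is appended to $g$. Therefore $J^{g_{A,1}}(AXA^*)=\kappa(A,1)J^g(X)$, and $\mathcal J$ is invariant.

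*Step 3: growth along the identity.* We claim that $J^g(tI)\ne o(t^\beta)$ as $t\to\infty$, for some $g$. Suppose not. Then $J(tI)=o(t^\beta)$ for every $J\in\mathcal J$.

Consider nonzero step functions $f$ that take prescribed values $Y_i$ on sets of measures $\ell_i$. The value $G(f)$ is a $C^1$ function of the $\ell_i$, with partial derivatives $J^f(Y_i)$. It is therefore constant along any segment on which $\sum_i\ell_iJ(Y_i)$ is constant for all $J\in\mathcal J$. In other words, two nonzero step functions with the same integrals $\langle J(f)\rangle$, $J\in\mathcal J$, have the same value of $G$.

Choose finitely many $Y_i\in\mathbb P$ whose evaluation functionals span the dual of $\mathcal J$. Let $f_0$ take each value $Y_i$ on a unit interval of the negative half-line. For $L>0$, put
$$b_t=tI\,1_{[0,Lt^{-\beta}]}.$$
By Step 1, $G(b_t)=L^rG(e)$ for every $t$.

Our supposition gives $\langle J(b_t)\rangle\to0$ for every $J\in\mathcal J$. So for large $t$, the integrals of $f_0+b_t$ can be matched by changing the interval lengths of $f_0$ by $o(1)$. Hence $G(f_0+b_t)\to G(f_0)$. By (9), $G(f_0)\ge L^rG(e)$. This is impossible, since $L$ is arbitrary.

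*Step 4: growth at determinant one.* Take $g$ from Step 3, and average $J^g(QXQ^*)$ over all unitary $Q$. The average $\bar J$ lies in $\mathcal J$. By Jensen's inequality,
$$\bar J(X)\ge J^g(\tau(X)I)\ge0.$$
The function $\tau(X_t)$ is continuous and asymptotic to $t^{1-1/m}/m$. Therefore $\bar J(X_t)\ne o(t^{\beta(1-1/m)})$. Lemma 2 and Step 2 complete the proof. □

### 4.3. Lower Bound for Arbitrary Weights

**Theorem 6.** *Let $\Gamma$ be admissible, and let $S$ be a robust, strictly proper score of order $k$ on $\mathcal F$. Assume one of the following.*

*(a) The score is $\Gamma$-invariant, and $\mathfrak p$ is closed under squaring.*

*(b) The score is $\Gamma$-equivariant, and its entropy is regular.*

*Then $k\ge d(\Gamma)$.*

Theorem 3 attains the bound in both cases. Case (a) assumes no continuity, and case (b) needs only equivariance of the estimator. We use the following lemma, proved in Appendix D.

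**Lemma 3.** *Fix a neighbourhood of $I$ in an admissible group $\Gamma$. For every sufficiently small $Y\in\mathfrak p_0$, the matrix $e^Y$ is a product of $2d(\Gamma)-1$ matrices $BQB^{-1}$, with $Q\in K$ and $B$ in that neighbourhood.*

*Proof of Theorem 6. Step 1: entropy decreases with amplitude.* Let $g=X1_E$ for an interval $E$ and $X\in\mathbb P$, and let $0<t<1$.

Lyapunov's theorem states that a nonatomic finite-dimensional vector measure has convex range [18]. It gives a set $E'\subset E$ that carries the fraction $t$ of the length of $E$, and the fraction $t$ of each integral $\int_E\operatorname{tr}(XW_j^g)$.

Against the model $g$, the density $f=t^{-1}X1_{E'}$ has the same sample means as $g$. Also, $g/t$ agrees with $f$ on the support of $f$. Hence
$$H(g/t)<S(g/t,f)=H(f)<S(f,g)=H(g).$$
Thus $h(X)=H(X1_{[0,1]})$ and $\tilde h(X)=H(X1_{[2,3]})$ strictly decrease along rays.

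*Step 2: local invariance of $h$.* For $f=X1_{[0,1]}+X'1_{[2,3]}$, robustness gives
$$D(f,X1_{[0,1]})-D(f,X'1_{[2,3]})=h(X)-\tilde h(X').\tag{10}$$
Let $C=BQB^{-1}$, with $B\in\Gamma$ and $Q\in K$. Congruence by $C$ fixes every matrix $X'=tBB^*$.

In case (a), (2) and (10) give
$$h(CXC^*)-\tilde h(tBB^*)=\kappa(C,1)\big(h(X)-\tilde h(tBB^*)\big)\quad\text{for all }t>0.$$
By Step 1, $\kappa(C,1)=1$ and $h(CXC^*)=h(X)$.

In case (b), $\tilde h(I)<H(0)$. So for all sufficiently small $\rho>0$, we have
$$\tilde h(BB^*)<h(X)<H(0)$$
whenever $X$ is near $\rho I$ and $B$ is near $I$. By continuity, $h(X)=\tilde h(tBB^*)$ for some $t\in(0,1)$. Equivariance preserves the vanishing of (10), so again $h(CXC^*)=h(X)$.

When $B$ is near $I$, congruence by $C$ keeps a matrix that is near $\rho I$ near $\rho I$. In either case, Lemma 3 therefore gives
$$h(e^YXe^Y)=h(X)\quad\text{for $X$ near $\rho I$ and small $Y\in\mathfrak p_0$}.\tag{11}$$

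In case (b), we choose $\rho$ so that the derivative of $h(\rho I)$ in $\rho$ is negative. This is possible by Step 1 and the mean value theorem. The gradient of $h$ at $\rho I$ commutes with $K$. By Schur's lemma, the differential there is $-\mu\tau(\cdot)$, with $\mu>0$. In case (a), we take $\rho=1$.

*Step 3: a direction missed by the sample means.* Suppose $k<\dim\mathfrak p$, and let $g=\rho I1_{[0,1]}$. Some nonzero $Y\in\mathfrak p$ satisfies $\int_0^1\operatorname{tr}(YW_j^g)=0$ for every $j$. Strict propriety yields
$$h(\rho(I+tY))<h(\rho I)\quad\text{for all small }t\ne0.\tag{12}$$

In case (a), polarization shows that $\mathfrak p$ contains all powers of $Y$, and hence $\log(I+tY)$. By (11), the left side of (12) equals $h(\rho\Delta(I+tY)I)$. Choose the sign of $t$ so that $t\tau(Y)\le0$. Then $\Delta(I+tY)\le1$ by (1), and Step 1 contradicts (12).

In case (b), (12) forces $\tau(Y)=0$. By (11),
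$$h(\rho(I+tY))=h\big(\rho e^{-tY}(I+tY)\big)=h(\rho I)+\tfrac12\mu\rho\,t^2\tau(Y^2)+o(t^2).$$
This again contradicts (12). □

**Example 3** (irreducibility is needed). Let $\Gamma$ contain only the invertible diagonal matrices, and let $\beta>1$. The potential $J(X)=X_{11}^{\beta+1}/\Delta(X)$ is strictly convex. Indeed, $x^{\beta+1}/y$ is convex and strictly decreasing in $y$, the function $\Delta$ is strictly concave off rays, and $J$ is homogeneous of degree $\beta$. Its Bregman score, integrated over the support of $g$, is robust, strictly proper and $\Gamma$-invariant, and has order one. It achieves this by singling out the first channel.

## 5. Conclusions

For scalar densities, every Hölder exponent is available with one sample mean. For matrix-valued densities under complex mixing, only the negative exponents introduced in [1] keep that form. Robust positive exponents require exactly $\binom{m+n-1}{n}^2$ means in a smooth composite score, where $n=\lceil1+\gamma\rceil$. The jumps at integer exponents occur because convexity turns growth in amplitude into growth under mixing, and the latter is governed by integral highest weights. With unrestricted weights, the number falls to $m^2$.

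Our notion of robustness is exact insensitivity to data outside the support of the model. We have not treated approximate insensitivity or the efficiency of the new estimators. We also do not know whether the regularity in Theorem 6(b) can be removed.

## Appendix

### A. Proof of Lemma 1

Put $M=\Pi W-cI$. If $\mathfrak p$ is closed under squaring, then $\mathcal P\subset\mathfrak p$. For $M\in\mathbb P$, (1) gives
$$\tau(PW)-c=\tau(PM)+c(\tau(P)-1)\ge\Delta(M).$$
Equality forces $\tau(P)=1$, and hence $P=I$.

In general, write $P=e^Y$ and $\|Z\|=\tau(Z^2)^{1/2}$. We claim that there is $Z\in\mathfrak p_0$ with
$$e^Y\succeq I+Z,\qquad\|Z\|\le C_\Gamma,$$
where $C_\Gamma$ does not depend on $Y$.

Every element of $\mathfrak p_0$ is $K$-conjugate into a fixed maximal commutative subspace $\mathfrak a$ [19]. So we may assume that $Y\in\mathfrak a$ and that $\mathfrak a$ is diagonal. Consider the linear system
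$$Z\in\mathfrak a,\qquad Z_{ii}\le e^{Y_{ii}}-1\quad(i=1,\dots,m).$$
It has the solution $Y$, and $Z=0$ violates each inequality by at most one. Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant times the largest violation, with a constant independent of the right-hand sides. This proves the claim.

Let $M_0=M-\tau(M)I$, which is the projection of $W$ onto $\mathfrak p_0$. The claim gives
$$\tau(PW)-c\ge\tau(M)-C_\Gamma\|M_0\|.$$
Take $\zeta(M)=\max\{0,\ \tau(M)-(C_\Gamma+1)\|M_0\|\}$. The required inequality follows. Equality forces $M_0=0$ and $\tau(PW)=\tau(W)$. Then $\tau((e^Y-I-Y)W)=0$, which implies $Y=0$. □

### B. Proof of Theorem 4

*Step 1: reduction to a potential.* First, $U(2X)\ne U(X)$ for every $X$. Otherwise, let $f$ take the values $X,2X$ on the two halves of an interval, and let $g$ take the values $2X,X$. This would give $D(f,g)=0$.

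Second, $V$ is not constant. Otherwise, strict propriety for constant densities would make $\operatorname{tr}X(U(Y)-U(X))$ nonzero on the connected set $\{X\ne Y\}$. But its signs at $(I,2I)$ and $(2I,I)$ would then be opposite.

Now consider a point attained with $f=g$. If $\psi_1=0$ there, (8) makes $V$ constant. If $\psi_2=0$, then $J^g(X)=\operatorname{tr}(X\nabla J^g(X))$, so $J^g$ is homogeneous of degree one and $U(2X)=U(X)$. Both are excluded.

We may therefore rescale $U$ and $V$ so that $\psi_1=\psi_2=1$ at one pair $(g_0,g_0)$. Then $J=J^{g_0}$ is convex and $C^2$, with
$$U=-\nabla J,\qquad V(Y)=\operatorname{tr}(Y\nabla J(Y))-J(Y).$$

For any other $g$, we have $s^g=\psi_1s^{g_0}+(\psi_2-\psi_1)V(Y)$. Both $s^g$ and $s^{g_0}$ are stationary in $Y$ at $Y=X$, and $V$ is not constant. Hence $\psi_1=\psi_2$. Thus (7) equals $\delta\psi_1B_J(X,Y)+o(\delta)$, where $B_J\not\equiv0$ is the Bregman divergence of $J$. It follows that
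$$\psi_1=\psi_2>0\quad\text{at all points attained with }f=g.\tag{13}$$

*Step 2: the potential.* Applying (2) to (7) shows that $B_J(AXA^*,AYA^*)$ is a positive multiple of $B_J(X,Y)$, with a multiplier depending only on $A$. The multiplier is a continuous character, so it equals $a(A)^\beta$ for some real $\beta$.

As in [11], we pass to the Hessian. At $I$ it is a unitarily invariant quadratic form. Hence at $X$, in the direction $Z$, it equals
$$\Delta(X)^\beta\big\{\alpha\,\tau((X^{-1}Z)^2)+\alpha'\,\tau(X^{-1}Z)^2\big\}.$$
In particular, $J$ is smooth. On diagonal matrices, the identity $\partial_2J_{11}=\partial_1J_{12}$ gives $\alpha'=-\beta\alpha$. This step requires $m\ge2$.

Since $J$ is not affine, $\alpha\ne0$. Convexity in a traceless direction at $I$ gives $\alpha>0$, and convexity in the direction $I$ gives $\beta\le1$. Rescale $U$ and $V$ together so that $\alpha=1$. Integration yields
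$$U(Y)=\Delta(Y)^\beta Y^{-1}/m+C,\qquad V=V_0+c,$$
where $V_0=-(\gamma/\beta)\Delta^\beta$ for $\beta\ne0$, and $V_0=\log\Delta$ for $\beta=0$. Step 1 excludes $\beta=1$. Therefore $\gamma<0$.

*Step 3: an identity for $\psi$.* Put
$$u=\langle\Delta(g)^\beta\tau(g^{-1}f)\rangle,\quad v=\langle V_0(g)\rangle,\quad v'=\langle V_0(f)\rangle,\quad\Sigma=\langle f\rangle.$$
By concatenating and stretching pairs, we see that the attainable vectors $(u,v,v',\Sigma,L)$ form a convex cone. It has nonempty interior, because the integrands are linearly independent.

The arguments of $\psi$ are $x=u+\operatorname{tr}C\Sigma$ and $y=v+cL$. For the pair $(tf,tg)$ they become
$$x_t=t^\beta u+t\operatorname{tr}C\Sigma,\qquad y_t=\begin{cases}t^\beta v+cL,&\beta\ne0,\\ v+(c+\log t)L,&\beta=0.\end{cases}$$
The entropies $H(f)$ and $H(tf)$ depend only on $(v',\Sigma,L)$. Differentiating (2) in $u$ and $v$ therefore gives
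$$\nabla\psi(x_t,y_t)=\omega(t)\nabla\psi(x,y),\qquad\omega(t)>0.\tag{14}$$

*Step 4: the affine cases.* Suppose $C\ne0$. Since $2^\beta\ne2$, we can vary $(u,\Sigma)$ so that $x$ changes while $x_2$ stays fixed. By (14), $\nabla\psi$ is independent of $x$ on the interior of the convex set of attained points $(x,y)$. Every attained value of $y$ also occurs with $f=g$. So (13) and continuity give $\psi_1=\psi_2$ throughout. Thus $\psi$ is a function of $x+y$ whose derivative does not depend on $x$. It is therefore an increasing affine function of $x+y$.

Suppose instead that $C=0$, and that $c\ne0$ or $\beta=0$. We can then vary $(v,L)$ so that $y$ changes while $y_2$ stays fixed. Every $x>0$ occurs with $f=g$, so the same conclusion holds.

In both cases, subtracting the terms in $\Sigma$ and $L$ leaves an increasing affine function of $u+v$. For $\beta=0$, $u+v$ is the score of Definition 4. For $\beta\ne0$, we are reduced to the next case.

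*Step 5: the case $C=0$, $c=0$, $\beta\ne0$.* Put $w=\langle\Delta(g)^\beta\rangle$ and $z=u/w$. The pairs $f=zg$ show that $(z,w)$ fills the positive quadrant. The function $\omega$ in (14) is continuous and multiplicative, so it is a power. Integrating (14) gives, up to an additive constant,
$$S=w^r\varphi(z)\quad(r\ne0)\qquad\text{or}\qquad S=b\log w+\varphi(z).$$
For $f=g$ we have $x+y=w/\beta$. By (13), the entropy is strictly monotone in $w$, with the sign of $\beta$. In particular, $\varphi(1)\ne0$ in the first form and $b\ne0$ in the second.

The map $S\mapsto-e^{-S}$ turns the second form into the first. If $\varphi(1)>0$ in the first form, then $S\ge H>0$, and we apply $S\mapsto-1/S$. So we may assume $\varphi(1)<0$.

A positive multiple of $\operatorname{sign}(S)|S|^{1/|r|}$ now has the form $\phi(z)w^s$, with $\phi(1)=-1$ and $s=-\operatorname{sign}\beta$. Strict propriety at $f=zg$ gives $\phi(z)>-z^{s\beta}$ for $z\ne1$. □

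### C. Proof of Lemma 2

Restrict the functions in $\mathcal J$ to matrices of determinant one, and complexify. The result is a continuous finite-dimensional representation of $SL_m(\mathbb C)$, of dimension at most $\dim\mathcal J$. Every such representation is a direct sum of irreducible ones of the form $\pi_\lambda\otimes\overline{\pi_\mu}$ [19].

The group acts transitively on the matrices in $\mathbb P$ of determinant one. Hence evaluation at $I$ is a nonzero $SU(m)$-invariant functional on each summand. By Schur's lemma, $\lambda=\mu$ and the functional is a multiple of the trace. Each summand is therefore, for some $\lambda$, the space of functions
$$X\longmapsto\operatorname{tr}(C\pi_\lambda(X)),$$
with $C$ arbitrary. It has dimension $(\dim\pi_\lambda)^2$.

The largest eigenvalue of $\pi_\lambda(X_t)$, for $t\ge1$, is
$$t^{\lambda_1-(\lambda_1+\dots+\lambda_m)/m}\le t^{\lambda_1(1-1/m)}.$$
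By the growth hypothesis, some summand has $\lambda_1\ge\beta$, and hence $\lambda_1\ge n$.

It remains to bound its dimension; compare [21]. Weyl's formula gives
$$\dim\pi_\lambda=\prod_{i<j}\left(1+\frac{\lambda_i-\lambda_j}{j-i}\right).$$
The logarithm of this product is concave in $\lambda$. With $\lambda_1$ fixed, its minimum over the simplex $\lambda_1\ge\dots\ge\lambda_m=0$ is attained at a vertex $(\lambda_1,\dots,\lambda_1,0,\dots,0)$. At such a vertex, each of the values $j-i=1,\dots,m-1$ occurs for a pair with $\lambda_i-\lambda_j=\lambda_1$. Therefore
$$\dim\pi_\lambda\ge\prod_{q=1}^{m-1}\left(1+\frac nq\right)=\binom{m+n-1}{n}.\qquad\square$$

### D. Proof of Lemma 3

By Schur's lemma, the average of $QYQ^{-1}$ over $Q\in K$ is $\tau(Y)I$. Hence the matrices $Y-QYQ^{-1}$, with $Y\in\mathfrak p$ and $Q\in K$, span $\mathfrak p_0$. Choose a basis $Y_i-Q_iY_iQ_i^{-1}$, for $i=1,\dots,d(\Gamma)-1$, and put
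$$A(t)=\prod_i\big(e^{t_iY_i}Q_ie^{-t_iY_i}\big)Q_i^{-1}.$$
The map $t\mapsto\frac12\log(A(t)^*A(t))$ takes values in $\mathfrak p_0$, and its partial derivatives at zero are the chosen basis. By the inverse function theorem, every small $Y\in\mathfrak p_0$ satisfies $e^{2Y}=A(t)^*A(t)$ for some small $t$. Then $Q=e^YA(t)^{-1}$ lies in $K$, and $e^Y=QA(t)$ is the required product. □
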